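# Local Privacy Is Equivalent to Wasserstein Uncertainty in Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local differential privacy makes federated learning more vulnerable to malicious clients. Shi et al. proposed to model this loss of robustness by a Wasserstein ball. We prove that such a model is correct for every learning task, and we identify the radius. Suppose that each client holds $m$ records, protects them with budget $\epsilon\le1$, and that a fraction $\beta$ of the clients is malicious. We study the error floor, the risk that remains under the best interactive protocol as the number of clients grows. We show that it is the value of a distributionally robust optimization problem. Our main theorem shows that it equals the floor of a problem with no privacy constraint, in which the data distribution is shifted by Wasserstein distance $\beta/(\epsilon m)$. The equivalence holds up to a factor in $\beta$ that is at most polylogarithmic in $\epsilon^2m$, whatever the loss, the statistical model and the dimension. For estimation tasks the factor is a universal constant, and the floor is an explicit Wasserstein–Hellinger modulus of continuity.**

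***Index Terms*—Federated learning, local differential privacy, Byzantine robustness, distributionally robust optimization**

## I. Introduction

Clients in federated learning often randomize what they send, so that an untrusted server learns little about any one record. When all clients are honest, this noise can be averaged away by recruiting more of them. When a fixed fraction is malicious, it cannot. The attackers hide their bias in the noise, and the error stops at a floor that depends on the privacy budget.

Shi, Hu, Wang, Zhu and Han [1] suggested that privacy harms robustness by making the training distribution uncertain. They modeled the uncertainty by a Wasserstein ball and applied distributionally robust optimization (DRO). Their ball is designed for one Gaussian mechanism, its radius does not involve the attackers, and its robustness to attacks is supported by experiments. This leaves a basic question. Is the price that *every* private protocol pays in robustness really a Wasserstein uncertainty, and if so, of what radius?

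In this paper, we answer the question for the error floor of an arbitrary task. We compare two problems with a fraction $\beta$ of malicious clients. In the first, each client protects its $m$ records with budget $\epsilon$. In the second, clients may send their raw records, but these come from a distribution within Wasserstein distance

$$\rho=\frac{\beta}{\epsilon m}$$

of the truth. Theorem 3 shows that the two floors agree, up to a factor $O(L^3)$ in $\beta$. Here $L$ is at most logarithmic in $\epsilon^2m$ and at most doubly logarithmic in the number of candidate distributions.

It is easy to see that privacy costs at least this much. The difficulty is to show that it costs nothing else. For a general loss, the attacker can confuse a large family of distributions at once, so comparing pairs is not enough. We prove that any family that private clients cannot resolve can be moved, by a short Wasserstein distance, to a family that non-private clients cannot resolve either.

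The contributions are the following.

- We express the floor of every task as the value of a DRO problem. One round attains it, and no interactive protocol does better (Theorem 2).
- We prove the equivalence between privacy and Wasserstein uncertainty (Theorems 1 and 3).
- For estimation tasks we obtain an explicit formula with universal constants. We also show that unequal budgets cannot beat our lower bound (Corollaries 1–3).

Section II reviews earlier work and Section III sets up the problem. Section IV analyzes the uncertainty sets. Section V gives the algorithm and Section VI proves its optimality and the equivalence. Section VII evaluates the floor on concrete tasks, and Section VIII concludes.

## II. Related Work

### A. Learning with Differential Privacy

The closest result is that of Canonne et al. [2]. They characterize the sample complexity of privately testing two distributions by a combination of total variation and Hellinger distance. It concerns two hypotheses and constant advantage, whereas malicious clients require arbitrary families and an advantage as small as $\beta$. Rohde and Steinberger [3] describe the locally private estimation of functionals, with one record per client, by a total variation modulus.

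In the central model, robust estimators can be converted into private ones [4], [5]. In general that conversion needs a level of robustness that grows with the dimension. Our radius does not.

### B. Distributionally Robust Optimization

Wasserstein DRO is developed in [6]. Farokhi [7] applied it to locally private data by enlarging the ball to cover the noise, and [1] carried this to federated learning with budget allocation. These works show that a particular ball contains the truth. They do not ask which uncertainty is unavoidable.

### C. Private Federated Learning with Robustness

Cheu, Smith and Ullman [8] showed that local privacy amplifies manipulation. Rates under privacy and contamination are known for particular problems, including discrete distributions, means and strongly convex learning [9]–[12]. Without privacy, Qiao and Valiant [13] found the floor $\beta/\sqrt m$ for discrete distributions, and Chen, Gao and Ren [14] gave a general two-point contamination bound. Our attack extends the latter to families and to interactive protocols. To our knowledge, no earlier result identifies the effect of privacy on robustness for all tasks.

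## III. System Modeling and Problem Formulation

We write $\tau(f)=\sum_x\tau(x)f(x)$. The letters $c,C$ denote positive universal constants that may change from line to line.

### A. Local Privacy Model

Records lie in a finite set $\Xi$ with a metric $d\le1$. No constant will depend on $|\Xi|$. Let $W$ be the 1-Wasserstein distance of $d$. Each of $N$ clients holds $m$ independent records from an unknown distribution $P$. Throughout, $0<\epsilon\le1$.

**Definition 1.** *(Metric privacy [15].) A mechanism $M$ from $\Xi^m$ to a finite set is $\epsilon$-private if*

$$M(y\mid D)\le e^{\epsilon d(x,x')}M(y\mid D')$$

*for every $y$, whenever $D'$ is obtained from $D$ by replacing one record $x$ with $x'$.*

For the discrete metric, this is ordinary record-level differential privacy, and $W$ is the total variation distance. We write $MP^m$ for the law of the output.

In a *protocol*, the server adaptively queries clients of its choice, for any bounded number of rounds. All parties may use private coins and memory. Messages and coins range over finite sets. A client is $\epsilon$-private if, under every querying strategy, its whole conversation is an $\epsilon$-private mechanism.

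### B. Attack Model

The attacker knows $P$ and the protocol. Before any coins are tossed or records are drawn, it selects at most $\beta N$ clients, where $0<\beta\le1/2$. These clients then reply arbitrarily and may collude.

### C. Problem Formulation

A *task* consists of a set $\mathcal P$ of at least two distributions on $\Xi$, a set $\Theta$ of outputs, and a loss $\ell:\Theta\times\mathcal P\to[0,1]$. For example, $\ell(\theta,P)$ may be the excess risk of a classifier $\theta$. We assume no convexity or continuity.

Let $R_N^{\rm priv}(\beta,\epsilon)$ be the infimum, over protocols with $\epsilon$-private clients, of the worst expected loss over $P\in\mathcal P$ and attackers.

Define $R_N^{\rm shift}(\beta,\rho)$ in the same way, with two changes. There is no privacy constraint, and the records are drawn from a worst-case $P'$ with $W(P,P')\le\rho$. The loss is still measured at $P$.

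We compare these risks as $N\to\infty$. The comparison involves

$$L=\max\left\{1,\ \left\lceil\log_2\min\{\epsilon^2m,\ \log_2|\mathcal P|\}\right\rceil\right\}.\tag{1}$$

The set $\mathcal P$ may be infinite.

## IV. Uncertainty Set Construction and Problem Reformulation

### A. Leakage Based Uncertainty Sets

Section VI will show that the attacker can make a family of distributions indistinguishable when a single client reveals little about it. The right measure is maximal leakage [16].

**Definition 2.** *For a nonempty family $\mathcal Q$ of distributions, let*

$$\mathcal L(M,\mathcal Q)=\ln\sum_y\sup_{Q\in\mathcal Q}MQ^m(y).$$

*The private leakage $\mathcal L_\epsilon(\mathcal Q)$ is its supremum over $\epsilon$-private $M$. The shifted leakage is*

$$\mathcal L^\rho(\mathcal Q)=\inf\ \ln\sum_{D\in\Xi^m}\sup_{Q\in\mathcal Q}(Q')^m(D),$$

*where the infimum is over maps $Q\mapsto Q'$ with $W(Q,Q')\le\rho$.*

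The first lemma is a metric version of an inequality of Karwa and Vadhan [17].

**Lemma 1.** *If $M$ is $\epsilon$-private, then $MP^m(y)\le e^{3\epsilon mW(P,Q)}MQ^m(y)$ for all $P,Q,y$.*

*Proof.* Change the law of one record at a time. Let $g(x)$ be the probability of $y$ when that record equals $x$. Privacy gives

$$|g(x)-g(x')|\le\epsilon d(x,x')\max g\le3\epsilon d(x,x')\min g.$$

Hence $P(g)\le(1+3\epsilon W(P,Q))\,Q(g)$. Multiply over the $m$ records. □

The next theorem is the core of the paper.

**Theorem 1.** *There is a universal constant $C_1$ such that the following hold for every nonempty $\mathcal Q\subseteq\mathcal P$.*

*(a) For every $\rho\ge0$, $\ \mathcal L_\epsilon(\mathcal Q)\le\mathcal L^\rho(\mathcal Q)+3\epsilon m\rho$.*

*(b) If $\mathcal L_\epsilon(\mathcal Q)\le\lambda$ and $0<C_1L^3\lambda\le1$, then*

$$\mathcal L^\rho(\mathcal Q)\le C_1L^3\lambda\qquad\text{for}\qquad\rho=\frac{C_1L^3\lambda}{\epsilon m}.$$

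Part (a) is immediate from Lemma 1. The rest of this section proves (b). We bound covering numbers, then chain and truncate. This plan follows the theory of Bernoulli processes, where a set is split into an $\ell_1$ part and a Gaussian part [18], [19]. The new step is to obtain the covering bound from private mechanisms alone.

We use one simple observation twice. For a fixed distribution $U$, replacing every $Q$ by $(1-\gamma)Q+\gamma U$ does not increase $\mathcal L_\epsilon$, because a client can itself replace each record by a sample of $U$ with probability $\gamma$. We call this *dilution*.

Diluting slightly toward the uniform distribution moves each $Q$ arbitrarily little. Taking the closure does not change the leakage. We may therefore assume that $\mathcal Q$ is compact and that its members have full support. Fix any $\mu\in\mathcal Q$.

### B. A Scale of Norms

Let ${\rm Lip}(f)$ be the Lipschitz constant of $f$ for the metric $\epsilon d$. Put $\langle f,g\rangle=m\,{\rm Cov}_\mu(f,g)$ and $v(f)=\langle f,f\rangle$. For $1\le H\le\infty$ and a signed measure $\tau$ of total mass zero, define

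$$[f]_H=\max\left\{{\rm Lip}(f),\sqrt{v(f)/H}\right\},\qquad\|\tau\|_{(H)}=\sup_{[f]_H\le1}m\,\tau(f).$$

These norms are nondecreasing in $H$, and $\|\tau\|_{(2H)}\le\sqrt2\,\|\tau\|_{(H)}$. Since $v(f)\le\epsilon^2m\,{\rm Lip}(f)^2$, Kantorovich duality gives

$$\|P-Q\|_{(H)}=\epsilon mW(P,Q)\quad\text{for }H\ge\epsilon^2m.\tag{2}$$

Both ${\rm Lip}(f)$ and $\sqrt{v(f)}$ are weighted norms of the differences $f(x)-f(x')$. Therefore

$$[fg]_H\le\|f\|_\infty[g]_H+\|g\|_\infty[f]_H,\tag{3}$$

and $\|f\|_\infty+[f]_H$ is a Banach algebra norm. Let

$$\mathcal F_H=\{f:\ \mu(f)=0,\ {\rm Lip}(f)\le1,\ v(f)\le2H\}.$$

This set is convex. Its members have $\|f\|_\infty\le1$ and algebra norm at most 3.

Given finitely many $f_a\in\mathcal F_H$, positive weights $w_a$ and $0<t\le1/100$, consider the exponential mechanism [20]

$$M(a\mid D)\ \propto\ w_a\exp\Big(t\sum_{x\in D}f_a(x)\Big),\qquad\bar f_D=\sum_bM(b\mid D)f_b.\tag{4}$$

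It is $\epsilon$-private, and it is defined for datasets of any length.

**Lemma 2.** *Let $P_0$ and the $Q_a$ belong to $\mathcal Q$. Suppose that $\tau_a=Q_a-P_0$ satisfies $\|\tau_a\|_{(H)}\le u\le1$ for all $a$. Then*

$$e^{\mathcal L_\epsilon(\mathcal Q)}-1\ \ge\ t\,\mathbb E_{D\sim P_0^{m-1}}\sum_aM(a\mid D)\,m\,\tau_a(f_a-\bar f_D)\ -\ Ct^2u.$$

*Proof.* The left side is at least $\sum_a(Q_a^m-P_0^m)(M(a\mid\cdot))$. On symmetric functions, telescoping twice gives

$$Q_a^m-P_0^m=m\,\tau_a\otimes P_0^{m-1}+\sum_{j=0}^{m-2}(m-1-j)\,\tau_a^{\otimes2}\otimes Q_a^j\otimes P_0^{m-2-j}.\tag{5}$$

Appending a record $x$ to $D$ multiplies $M(a\mid D)$ by $G(x)$, where

$$G=\frac{e^{tf_a}}{\sum_bM(b\mid D)e^{tf_b}}=1+t(f_a-\bar f_D)+O(t^2).\tag{6}$$

The remainder is $O(t^2)$ in the algebra norm, by the exponential and Neumann series. The same series show that $G-1$ has norm at most $1/2$. So the first term of (5), summed over $a$, gives the stated main term with error at most $Ct^2u$.

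Appending two records gives (6) with each $f_b$ replaced by $f_b\otimes1+1\otimes f_b$. The expansion now holds in the projective tensor norm, which is again a Banach algebra norm. The functional $\tau_a^{\otimes2}$ has norm at most $(u/m)^2$, and it annihilates the constant and linear terms. Thus the $j$-th term of (5), summed over $a$, has absolute value at most

$$Ct^2\frac{u^2}{m}\sum_a\mathbb E_{D\sim Q_a^j\otimes P_0^{m-2-j}}M(a\mid D).$$

By (6), changing the law of one record from $P_0$ to $Q_a$ multiplies an expectation here by at most $1+2u/m$. The sum over $a$ is therefore at most $e^2$. Summing over $j$ completes the proof. □

### C. Covering a Family of Small Leakage

We first attach suitable functions to a separated family. The choice of center in the proof is inspired by the optimality conditions of rate–distortion theory.

**Lemma 3.** *Let $H\ge4$ and $r>0$. Consider $2^{H/2}$ zero-mass measures $\tau_a$ with $\|\tau_a\|_{(H)}\le2r$ and $\|\tau_a-\tau_b\|_{(H)}>r/2$ for $a\ne b$. Then there are a positive probability vector $\nu$ and functions $f_a\in\mathcal F_H$ such that*

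$$\mathbb E_{a\sim\nu}\,m\,\tau_a(f_a)\ge r/1024,\tag{7}$$

$$\mathbb E_{a\sim\nu}\,e^{\langle f_a,g\rangle}\le e^{v(g)/2}\quad\text{for every function }g.\tag{8}$$

*Proof.* Put $\kappa=H/(16r)$ and

$$\Psi(\tau)=\max\{\kappa m\,\tau(f)-v(f)/2:\ \mu(f)=0,\ {\rm Lip}(f)\le1\}.$$

This function is even, convex and nonnegative, and it tends to infinity with $\tau$. Let $f_\tau$ be the maximizer. We use four properties.

(i) Let $0\le\alpha\le1$. If $\kappa\|\tau\|_{(H)}\le\alpha H$, then $\Psi(\tau)\le\alpha H$, since the objective is at most $\alpha\max\{H,\sqrt{Hv(f)}\}-v(f)/2$. If $\kappa\|\tau\|_{(H)}\ge\alpha H$, then $\Psi(\tau)\ge\alpha^2H/2$, by testing $\alpha$ times a centered function that attains the norm.

(ii) $v(f_\tau)\le2\Psi(\tau)$, because shrinking $f_\tau$ cannot increase the objective.

(iii) $\Psi(\tau+\tau')\le2\Psi(\tau)+2\Psi(\tau')$, by convexity and $\Psi(2\tau)\le4\Psi(\tau)$.

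(iv) If $\mu(g)=0$, then $\Psi(\tau-g\mu/\kappa)\le\Psi(\tau)-\langle f_\tau,g\rangle+v(g)/2$. Indeed, the objective for $\tau$ at a feasible $f$ is at most $\Psi(\tau)-v(f-f_\tau)/2$. Subtract $\langle f,g\rangle$ and maximize over $f$.

Let $\zeta$ maximize $Z(\zeta)=\sum_ae^{-\Psi(\tau_a-\zeta)}$ over zero-mass measures. Set

$$\nu_a=e^{-\Psi(\tau_a-\zeta)}/Z(\zeta),\qquad f_a=f_{\tau_a-\zeta}.$$

The inequality $Z(\zeta+g\mu/\kappa)\le Z(\zeta)$ and (iv) give (8). Expanding (8) at $g=0$ gives $\mathbb E_\nu f_a=0$.

By (i), $Z(\zeta)\ge Z(0)\ge2^{H/2}e^{-H/8}\ge2$. Hence every $\nu_a\le1/2$, and some $b$ has $\Psi(\tau_b-\zeta)\le H/8$. Also $\Psi(\tau_a-\tau_b)\le H/4$ by (i). Property (iii) gives $\Psi(\tau_a-\zeta)\le3H/4$ for all $a$, and then $f_a\in\mathcal F_H$ by (ii).

At most one $a$ has $\|\tau_a-\zeta\|_{(H)}<r/4$. By (i), all the others have $\Psi(\tau_a-\zeta)\ge H/8192$. Therefore

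$$\mathbb E_\nu\,m\,\tau_a(f_a)=\mathbb E_\nu\,m\,(\tau_a-\zeta)(f_a)\ge\frac{\mathbb E_\nu\Psi(\tau_a-\zeta)}{\kappa}\ge\frac r{1024}.\qquad\square$$

Let $r_0=\max_{Q\in\mathcal Q}\|Q-\mu\|_{(1)}$. For $1\le n\le L$, let $r_n$ be the least radius at which $2^{2^n}$ balls of the norm $\|\cdot\|_{(2^n)}$, centered in $\mathcal Q$, cover $\mathcal Q$. Put $r=\max_{0\le n\le L}r_n$.

**Lemma 4.** *If $\mathcal L_\epsilon(\mathcal Q)\le\lambda\le1$, then $\min\{r,1/2\}\le CL^2\lambda$.*

*Proof.* Dilution toward $\mu$ multiplies every $r_n$ by the same factor, so we may assume $0<r\le1/2$. Note that $e^\lambda-1\le2\lambda$.

*Step 1: the coarsest scale.* Choose $Q\in\mathcal Q$ and $f$ with $\mu(f)=0$, $[f]_1\le1$ and $m(Q-\mu)(f)=r_0$. Apply Lemma 2 with $H=1$, $P_0=\mu$, distributions $(\mu,Q)$, functions $(0,f)$ and equal weights.

Put $S=t\sum_{x\in D}f(x)$. The product of the two output probabilities is $1/(4\cosh^2(S/2))\ge(1-S^2/4)/4$, which has expectation at least $3/16$. Thus $2\lambda\ge(3t/16-Ct^2)r_0$. A small constant $t$ gives

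$$r_0\le C\lambda.\tag{9}$$

Since $r_1\le\sqrt2\,r_0$, it remains to treat the case $r=r_n$ with $n\ge2$. Put $H=2^n$.

*Step 2: a local packing.* A maximal subset of $\mathcal Q$ with pairwise $\|\cdot\|_{(H)}$-distances above $r/2$ has more than $2^H$ points. As $r_{n-1}\le r$, some $2^{H/2}$ of these points $Q_a$ lie in one $\|\cdot\|_{(H/2)}$-ball of radius $r$, with center $P_0\in\mathcal Q$. Lemma 3 applies to $\tau_a=Q_a-P_0$ and supplies $\nu$ and functions $f_a^0$.

*Step 3: repeated selection.* Lemma 2 captures only the part $f_a-\bar f_D$ of each function. We apply it repeatedly to what is left.

Suppose that $f_a^i\in\mathcal F_H$ satisfy (8), and use them in (4). Draw $D\sim P_0^{m-1}$ and $a\sim M(\cdot\mid D)$. Choose the weights so that $a$ has law $\nu$. Such weights are obtained by minimizing

$$\mathbb E\ln\sum_bw_be^{t\sum_{x\in D}f_b^i(x)}-\sum_b\nu_b\ln w_b,$$

which is coercive in $(\ln w_b)_b$ modulo constants. Define

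$$f_a^{i+1}=\mathbb E[\bar f_D\mid a].$$

These functions are averages of the $f_b^i$ under a Markov kernel that preserves $\nu$. By convexity they lie in $\mathcal F_H$ and satisfy (8). Writing $g_i=\mathbb E_\nu\,m\,\tau_a(f_a^i)$, Lemma 2 gives

$$g_i-g_{i+1}\le2\lambda/t+Ctr.\tag{10}$$

*Step 4: the variances contract.* Let $v_i=\mathbb E_\nu v(f_a^i)$, and let $I$ be the mutual information of $a$ and $D$ at stage $i$. We use the Donsker–Varadhan inequality $\mathbb E_p\phi\le{\rm KL}(p\|q)+\ln\mathbb E_qe^\phi$. Together with (8) for $g=\bar f_D$, it yields

$$v(\bar f_D)=\sum_bM(b\mid D)\langle f_b^i,\bar f_D\rangle\le{\rm KL}(M(\cdot\mid D)\,\|\,\nu)+v(\bar f_D)/2.$$

Hence $v_{i+1}\le\mathbb E\,v(\bar f_D)\le2I$.

To bound $I$, put $S_b=t\sum_{x\in D}(f_b^i(x)-P_0(f_b^i))$. Write $M(b\mid D)=\nu_be^{z_b+S_b}/Z_D$ with constants $z_b$. Jensen's inequality gives $\ln Z_D\ge\sum_b\nu_b(z_b+S_b)$. Since $a$ has law $\nu$ and $\mathbb ES_b=0$ for each fixed $b$, we get

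$$I=\mathbb E[z_a+S_a-\ln Z_D]\le\mathbb ES_a.$$

Now apply the Donsker–Varadhan inequality to the law of $D$ given $a$, and use $e^y\le1+y+y^2$ for $|y|\le1$. This gives

$$2\,\mathbb ES_a\le I+4t^2\,\mathbb E_\nu\,m{\rm Var}_{P_0}(f_a^i).$$

For $f\in\mathcal F_H$, inequality (3) and $r_0\le1/2$ imply

$$m{\rm Var}_{P_0}(f)\le mP_0(f^2)\le v(f)+r_0[f^2]_1\le2v(f)+1.$$

Combining these bounds, $v_{i+1}\le8t^2(2v_i+1)\le v_i/4+1/8$.

*Step 5: conclusion.* Since $v_0\le2^{n+1}$ and $n\ge2$, we have $v_n\le1$. Also $\|\tau_a\|_{(1)}\le2r_0$, so $g_n\le2r_0(1+\sqrt{v_n})\le4r_0$. By (7) and (10),

$$r/1024\le g_0\le n(2\lambda/t+Ctr)+4r_0.$$

Take $t=c/n$ with $c$ small, and use (9). This gives $r\le Cn^2\lambda$. □

### D. Wasserstein Reformulation

*Proof of Theorem 1(b).* For $C_1$ large, Lemma 4 gives $r\le CL^2\lambda$ and $r<1/2$. We may assume $r>0$.

Let $\pi_0Q=\mu$, and let $\pi_nQ$ be the center of a ball containing $Q$ in the $n$-th cover. By (1), either $r_L=0$ or (2) applies at $H=2^L$. In both cases $\|Q-\pi_LQ\|_{(\infty)}\le r$.

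Fix $1\le n\le L$ and put $H=2^n$. There are at most $e^{2H}$ distinct links $\tau=\pi_nQ-\pi_{n-1}Q$, and each has $\|\tau\|_{(H)}\le3r$. By the Hahn–Banach theorem, a functional dominated by the maximum of two seminorms is a sum of two functionals, each dominated by one of them. So for each link we can fix a decomposition

$$\tau=\tau'+s\mu,\qquad\|\tau'\|_{(\infty)}\le3r,\qquad\mu(s)=0,\qquad\mu(s^2)\le\frac{9r^2}{mH}.$$

Let $\tilde s$ be $s\mathbf 1\{|s|\le r/H\}$ minus its $\mu$-mean. Then

$$|\tilde s|\le\frac{2r}H,\qquad\mu(\tilde s^2)\le\frac{9r^2}{mH},\qquad\mu(|s-\tilde s|)\le\frac{2H}r\mu(s^2)\le\frac{18r}m.$$

In particular, $\|\tau-\tilde s\mu\|_{(\infty)}\le21r$.

Let $\tilde s_{n,Q}$ be the function attached to the $n$-th link of $Q$, and define

$$Q'=\Big(1+\sum_{n=1}^L\tilde s_{n,Q}\Big)\mu.$$

The sum has mean zero and absolute value at most $2r\le1$, so $Q'$ is a distribution. Moreover $\epsilon mW(Q,Q')\le22Lr$.

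It remains to bound the leakage of the shifted family. For $D\sim\mu^m$, let $X_n=\max_Q\sum_{x\in D}\tilde s_{n,Q}(x)$ and $p_n=2^n/(2r)$. Since $p_n|\tilde s_{n,Q}|\le1$, summing over the links gives

$$\ln\mathbb Ee^{p_nX_n}\le2\cdot2^n+\tfrac94\cdot2^n\le5\cdot2^n.$$

As $\sum_n1/p_n\le1$, the inequality $1+y\le e^y$ and Hölder's inequality yield

$$\ln\sum_D\sup_Q(Q')^m(D)\le\ln\mathbb Ee^{\sum_nX_n}\le\sum_{n=1}^L\frac{5\cdot2^n}{p_n}=10Lr.$$

Substituting $r\le CL^2\lambda$ proves the claim. □

## V. Robust and Private Federated Learning Algorithm

The algorithm collects one private message from each client, builds an uncertainty set, and solves a DRO problem over it. For a nonempty $\mathcal Q\subseteq\mathcal P$, the value of that problem is

$${\rm val}(\mathcal Q)=\inf_\pi\ \sup_{Q\in\mathcal Q}\ \mathbb E_{\theta\sim\pi}\,\ell(\theta,Q),\tag{11}$$

where $\pi$ ranges over finitely supported distributions on $\Theta$.

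Fix $\eta>0$. We need finitely many $\epsilon$-private mechanisms $M_1,\dots,M_J$, with output sets $Y_j$, such that

$$\max_j\mathcal L(M_j,\mathcal Q)\ge\mathcal L_\epsilon(\mathcal Q)-\eta\quad\text{for every }\mathcal Q.\tag{12}$$

Take a finite net of all distributions on $\Xi$, of $W$-radius $\eta/(9\epsilon m)$. For each nonempty subset of the net, include a mechanism whose leakage on that subset is within $\eta/3$ of the supremum. By Lemma 1, rounding $\mathcal Q$ to the net changes the leakage of any private mechanism by at most $\eta/3$. This proves (12).

**Algorithm 1: DRO over the consistent set**

1. The server assigns each client an independent uniform index $j\in\{1,\dots,J\}$.
2. Each client applies its assigned $M_j$ to its dataset and sends the result.
3. The server sets $\hat p_j(y)$ to $J/N$ times the number of clients that were assigned $j$ and sent $y$.
4. The server forms the uncertainty set
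$$\widehat{\mathcal Q}=\left\{Q\in\mathcal P:\ (1-\beta)M_jQ^m(y)\le\hat p_j(y)+\eta/|Y_j|\ \text{ for all }j,y\right\}.$$
5. The server draws $\theta$ from an $\eta$-optimal solution of (11) for $\widehat{\mathcal Q}$. If the set is empty, it outputs any $\theta$.

Each client runs one $\epsilon$-private mechanism, so the privacy constraint holds.

## VI. Theoretical Analysis

### A. Robustness Analysis

For $0<b<1$, define

$$V^{\rm priv}(b)=\sup\{{\rm val}(\mathcal Q):\ \mathcal Q\subseteq\mathcal P,\ \mathcal L_\epsilon(\mathcal Q)\le-\ln(1-b)\}.$$

Define $V^{\rm shift}(b)$ in the same way, with $\mathcal L^\rho$ in place of $\mathcal L_\epsilon$.

**Theorem 2.** *Let $0<b<\beta<b'<1$. Then*

$$R_N^{\rm priv}(\beta,\epsilon)\ge V^{\rm priv}(b)-e^{-2N(\beta-b)^2}\ \text{ for all }N,\qquad\limsup_{N\to\infty}R_N^{\rm priv}(\beta,\epsilon)\le V^{\rm priv}(b').$$

*The same statements hold for $R_N^{\rm shift}(\beta,\rho)$ and $V^{\rm shift}$.*

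Both functions $V$ are monotone. So for all but countably many $\beta$, each risk converges to the corresponding $V(\beta)$ exactly.

*Proof.* For the upper bound, run Algorithm 1. The assignments are independent of the corrupted set, and malicious clients cannot reduce the counts contributed by honest ones. By Chebyshev's inequality, with probability tending to one uniformly over $P$ and the attacker, we have $P\in\widehat{\mathcal Q}$ and $\sum_y\hat p_j(y)\le1+\eta$ for all $j$. On this event, (12) gives

$$\mathcal L_\epsilon(\widehat{\mathcal Q})\le\ln\frac{1+2\eta}{1-\beta}+\eta\le-\ln(1-b')$$

for small $\eta$. The expected loss on this event is at most $V^{\rm priv}(b')+\eta$, and $\eta$ is arbitrary.

In the shifted problem, clients send their datasets. The server keeps $Q$ if some $Q'$ with $W(Q,Q')\le\rho$ passes the test in line 4 for the identity mechanism. The same argument applies.

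For the lower bound, fix a protocol and a family $\mathcal Q$ with $\mathcal L_\epsilon(\mathcal Q)\le-\ln(1-b)$. Pad all conversations to the same length and consider one client. For a partial conversation $\sigma$, let $A_Q(\sigma)$ be the probability that an honest client with records from $Q$ gives the replies in $\sigma$ to the queries in $\sigma$. A nonnegative function $A$ describes a client strategy exactly when

$$A(\emptyset)=1,\qquad\sum_yA(\sigma,q,y)=A(\sigma)\ \text{ for every next query }q.\tag{13}$$

On complete conversations put $U(\sigma)=\sup_{Q\in\mathcal Q}A_Q(\sigma)$. Extend it backward by $U(\sigma)=\max_q\sum_yU(\sigma,q,y)$. Then $U\ge A_Q$ everywhere. The maximizing queries form a querying strategy, so privacy gives

$$Z:=U(\emptyset)\le e^{\mathcal L_\epsilon(\mathcal Q)}\le1/(1-b).$$

Set $B(\emptyset)=Z$. For each query $q$, split $B(\sigma)$ among the replies $y$ in proportion to $U(\sigma,q,y)$, and arbitrarily if these all vanish. By induction $B\ge U$. If $Z>1$, the function $(B-A_Q)/(Z-1)$ is therefore nonnegative and satisfies (13).

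When the truth is $Q$, the attacker corrupts this client with probability $1-1/Z\le b$ and makes it follow that strategy. The client's overall behavior is

$$\frac1ZA_Q+\Big(1-\frac1Z\Big)\frac{B-A_Q}{Z-1}=\frac BZ,$$

which does not depend on $Q$. If $Z=1$, then $A_Q=B$ and no corruption is needed.

Do this independently for all clients. The server's output then has the same law for every $Q\in\mathcal Q$, so its worst expected loss is at least ${\rm val}(\mathcal Q)$. If more than $\beta N$ clients are selected, the attacker corrupts none. By Hoeffding's inequality, this changes the expected loss by at most $e^{-2N(\beta-b)^2}$.

For the shifted problem, use $A_{Q'}$ in place of $A_Q$. A conversation is a randomized function of the dataset, so $Z\le\sum_D\sup_Q(Q')^m(D)$. Taking the infimum over shifts completes the proof. □

### B. Equivalence of Privacy and Wasserstein Uncertainty

**Theorem 3.** *There is a universal constant $C_2$ such that, for every task and all $m,\epsilon,\beta$,*

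$$\limsup_{N\to\infty}R_N^{\rm shift}\Big(\frac\beta5,\ \frac\beta{5\epsilon m}\Big)\le\liminf_{N\to\infty}R_N^{\rm priv}(\beta,\epsilon).\tag{14}$$

*If $\bar\beta=C_2L^3\beta\le1/2$, then also*

$$\limsup_{N\to\infty}R_N^{\rm priv}(\beta,\epsilon)\le\liminf_{N\to\infty}R_N^{\rm shift}\Big(\bar\beta,\ \frac{\bar\beta}{\epsilon m}\Big).\tag{15}$$

*Proof.* For (14), put $\rho=\beta/(5\epsilon m)$. Since $-\ln(1-\beta/5)<\beta/4$, Theorem 2 bounds the left side by the supremum of ${\rm val}(\mathcal Q)$ over families with $\mathcal L^\rho(\mathcal Q)\le\beta/4$. By Theorem 1(a), each of them has

$$\mathcal L_\epsilon(\mathcal Q)\le\beta/4+3\beta/5=0.85\beta.$$

Apply the lower bound of Theorem 2 with $b=0.85\beta$.

For (15), take $C_2=3C_1$. Since $-\ln(1-\beta)<2\beta$, Theorem 2 bounds the left side by the supremum of ${\rm val}(\mathcal Q)$ over families with $\mathcal L_\epsilon(\mathcal Q)\le2\beta$. By Theorem 1(b), each of them has $\mathcal L^\rho(\mathcal Q)\le2\bar\beta/3$ for $\rho=\bar\beta/(\epsilon m)$. Apply the lower bound for the shifted problem with $b=2\bar\beta/3$. □

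## VII. Evaluation

We now evaluate the floor analytically in several settings.

### A. Estimation Tasks

Let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance, and define

$$\Delta(P,Q)=\min_{Q'}\left\{\epsilon m\,W(Q,Q')+\sqrt m\,h(Q',P)\right\}.$$

An *estimation task* has loss $\ell(\theta,P)={\rm dist}(\theta,\theta(P))$, for a pseudometric bounded by 1 and a parameter $\theta(P)\in\Theta$. Its modulus of continuity is

$$\omega(u)=\sup\{{\rm dist}(\theta(P),\theta(Q)):\ P,Q\in\mathcal P,\ \Delta(P,Q)\le u\}.$$

**Corollary 1.** *For all $P,Q$, with the supremum taken over $\epsilon$-private mechanisms,*

$$c\min\{1,\Delta(P,Q)\}\le\sup_M{\rm TV}(MP^m,MQ^m)\le3\Delta(P,Q).\tag{16}$$

*For every estimation task and $\beta\le c$, all limit points of $R_N^{\rm priv}(\beta,\epsilon)$ lie between $\omega(\beta/4)/2$ and $\omega(C\beta)$.*

*Proof.* The upper bound in (16) follows from Lemma 1 and ${\rm TV}(P^m,(Q')^m)\le\sqrt m\,h(P,Q')$.

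The supremum in (16) equals $e^\lambda-1$, where $\lambda=\mathcal L_\epsilon(\{P,Q\})$. For the lower bound we may assume that $\lambda\le1/C_1$ and, by continuity, that $P$ and $Q$ have full support. Apply the construction of Section IV-D to this pair, with $\mu=P$ and $L=1$. It gives $Q'=(1+\tilde s)P$ with $\epsilon mW(Q,Q')\le C\lambda$ and $m\,h(Q',P)^2\le mP(\tilde s^2)\le C\lambda^2$. This proves (16).

In an estimation task, ${\rm val}(\mathcal Q)$ lies between half the diameter of $\theta(\mathcal Q)$ and its diameter. The second claim now follows from Theorem 2. □

For example, let the task be to estimate an arbitrary distribution in the distance $W$, on a space of diameter 1. Since $W\le h$, we have $\omega(u)\le u/\sqrt m+u/(\epsilon m)$. Perturbing the uniform distribution on two points at distance 1 gives a matching lower bound. For $\beta\le c$, the floor is therefore

$$\Theta\left(\min\left\{1,\ \frac\beta{\sqrt m}+\frac\beta{\epsilon m}\right\}\right)$$

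in every dimension. For this task, privacy costs only a constant factor once $\epsilon\ge1/\sqrt m$.

For the discrete metric, Corollary 1 also holds under $(\epsilon,\delta)$-differential privacy with $\delta\le\epsilon$, the type of guarantee used in [1]. Neighboring datasets then have output laws within total variation $e^\epsilon-1+\delta\le3\epsilon$, so a coupling gives the same upper bound in (16). The attack in Theorem 2 is unchanged.

### B. Number of Clients

For two hypotheses, the same quantity settles the problem at finite $N$.

**Corollary 2.** *If $\min\{1,\Delta(P,Q)\}\ge C(\beta+N^{-1/2})$, some private protocol distinguishes $P$ from $Q$ with error at most $1/4$. If $\Delta(P,Q)\le c(\beta+N^{-1/2})$, none does.*

*Proof.* By (16), there is a private bit whose means under $P$ and $Q$ differ by at least $c\min\{1,\Delta\}$. The attacker moves the average of these bits by at most $\beta$, and the honest average has standard deviation at most $N^{-1/2}$. Thresholding proves the first claim.

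If $\Delta\le2c\beta$, the attack of Theorem 2 corrupts each client with probability at most $6c\beta$. By Markov's inequality it exceeds its allowance with probability at most $6c$, so the error is at least $1/2-6c$.

Otherwise $\Delta\le2cN^{-1/2}$, and no attack is needed. Let $\Pi_P,\Pi_Q$ be the laws of the server's view. Let $\Pi_i$ be its law when client $i$ samples from $Q$ and all others sample from $P$. Every protocol with independent inputs satisfies $h(\Pi_P,\Pi_Q)^2\le C\sum_ih(\Pi_P,\Pi_i)^2$ [21], [22]. Lemma 1 and the triangle inequality give $h(\Pi_P,\Pi_i)\le C\Delta$. For small $c$, it follows that ${\rm TV}(\Pi_P,\Pi_Q)<1/2$. □

### C. A Task That Pairs Cannot Explain

Take the discrete metric on $\{0,1,\dots,k\}$, with $\epsilon=1$, $\beta\le1/3$ and an even $k\ge40/\beta$. For $1\le a\le k$, let $P_a$ put mass $u=\beta/(5m)$ on $a$ and the rest on 0. The server outputs $k/2$ indices and loses 1 if the true index is missing. Every pair of distributions has value zero in (11), so two-point bounds give nothing.

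Without privacy or shift, a family of $j$ of these distributions has

$$e^{\mathcal L^0}\ge j\,(1-(1-u)^m)\ge j\beta/10.$$

Families with leakage at most $\ln2$ thus have at most $k/2$ members, and the floor is zero by Theorem 2.

With a shift of size $u$, every $P_a$ can be moved to the point mass at 0. By (14), the private floor is $1/2$, which is the loss of random guessing.

### D. Impact of Privacy Budget Allocation

In [1], the server divides a total budget among the clients. The following corollary limits what this can achieve.

**Corollary 3.** *The lower bound (14) remains true if the clients have unequal budgets $\epsilon_i\le1$, fixed in advance, whose average is at most $\epsilon$.*

*Proof.* In the attack of Theorem 2, client $i$ is corrupted with probability at most $\mathcal L_{\epsilon_i}(\mathcal Q)\le\beta/4+3\epsilon_im\rho$. These probabilities average at most $0.85\beta$, and the proof of (14) goes through. □

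Together with (15), this shows that the uniform allocation is optimal for the floor of every task, up to a factor $O(L^3)$ in $\beta$.

## VIII. Conclusion

We have shown that, for the error floor of any task, local privacy acts as a Wasserstein shift of radius $\beta/(\epsilon m)$, up to a factor $O(L^3)$ in $\beta$. This justifies the distributionally robust view of [1]. It also shows that the unavoidable radius is proportional to the fraction of attackers.

The results assume that honest clients sample from a common distribution and that corruptions are chosen in advance. Algorithm 1 is not computationally efficient and may need very many clients. Some such cost is inherent: for $m=1$, the bounds of [8] imply that one-round protocols can need exponentially many clients in $|\Xi|$ to reach the floor of distribution estimation. We do not know whether the factor $L^3$ can be replaced by a constant for general losses.
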